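\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfp}{\mathsf p}

\begin{document}
\title{\bf Reflected stochastic recursive control problems with infinitely many jumps: an integral test for semiconcavity in time and state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the value function of a recursive control problem whose state is a possibly degenerate jump diffusion and whose cost is given by a backward equation reflected at an upper obstacle. The dynamics are bounded and $C^{1,1}$, the driver is bounded and monotone in the jump term, and the costs and the obstacle are Lipschitz and semiconcave. For a finite L\'evy measure, Liu and Wei obtained Lipschitz continuity and semiconcavity jointly in time and state, away from the terminal time. We prove both properties, with the linear modulus, for every L\'evy measure that passes an explicit integral test, provided that the jump coefficient is $C^{1,1}$ along the rays of the mark space. All self-decomposable laws pass the test, as do all measures comparable to a stable one of any order in $(0,2)$. The constants do not depend on the dimension of the state. If the L\'evy measure charges no ray, the test is also necessary for such a dimension-free estimate. Without regularity in the mark, a constant that is uniform over the data exists only for finite L\'evy measures, already in state dimension two.
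\end{abstract}

\noindent{\bf Keywords.} Reflected BSDE with jumps; obstacle problem; semiconcavity; infinite L\'evy measure; convex order; coupling.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20; 35D40; 60H30; 60G51

\section{Introduction}

Reflected backward stochastic differential equations (RBSDEs) go back to El Karoui et al.\ \cite{EKPPQ}, and their versions with Poisson noise to Hamad\`ene, Ouknine \cite{HO} and Essaky \cite{Ess}. When such an equation defines the cost of a controlled jump diffusion, the value function solves an obstacle problem for a partial integro-differential equation (PIDE) of Hamilton--Jacobi--Bellman type; see Liu, Wei \cite{LW}. The equation may be degenerate, so smooth solutions cannot be expected. Semiconcavity in time and state is the natural substitute. It gives a second order expansion almost everywhere, and it is the main input of the viscosity verification theorems in \cite{LW}.

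For Brownian noise, joint semiconcavity was proved by Buckdahn, Cannarsa, Quincampoix \cite{BCQ} with a linear change of time. Buckdahn, Huang, Li \cite{BHuangL} treated recursive costs with an obstacle, when either the obstacle is constant or the driver does not depend on $z$. Jing \cite{Jing} added jumps by means of Kulik's transformation, without an obstacle. Feleqi \cite{Fel} considered general moduli of semiconcavity, and Mou \cite{Mou} treated stationary equations with infinite L\'evy measures. The closest results to ours are Theorems 4.1 and 4.2 of \cite{LW}, which allow jumps, a recursive cost and an obstacle together. Both \cite{Jing} and \cite{LW} require the L\'evy measure $\nu$ to be finite, and \cite{Jing} leaves the infinite case open. The difficulty is that stretching time multiplies $\nu$ by a constant. If $\nu$ is infinite, the old and the new Poisson laws are mutually singular.

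We ask for which infinite measures the conclusion of \cite{LW} survives without any loss in the modulus. Our answer is the integral test
\begin{equation}\label{test0}
\cI(\nu):=\int_{0<|e|\le1}\big(1\wedge\vartheta(e)\big)^2\,\nu(\dd e)<\infty .
\end{equation}
Here $\vartheta(e)$ is computed on the ray through $e$. It is the mass between $e$ and the unit sphere, divided by the smallest radial density between the origin and $e$. There are two contributions.

The first is sufficiency (Theorem \ref{main}). Under the regularity assumptions of \cite{LW} with a semiconcave obstacle, if the jump coefficient is $C^{1,1}$ along rays and \eqref{test0} holds, then the value function is Lipschitz and semiconcave on $[0,T-\delta]\times\R^n$. The constants do not depend on $n$. No ellipticity, symmetry, scaling or restriction on the order of $\nu$ is needed, and the density of $\nu$ may be merely measurable. For finite $\nu$ the proof needs no regularity along rays, so it also recovers the theorems of \cite{LW}.

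The second is necessity (Theorem \ref{nec}). If $\nu$ charges no ray, then a semiconcavity estimate that is uniform over the data and over $n$ forces \eqref{test0}. The test is therefore exact, in this sense, for all absolutely continuous and all rotation invariant L\'evy measures on $\R^k$, $k\ge2$. Proposition \ref{rough} shows that regularity in the mark cannot be dispensed with in a uniform estimate. We do not decide whether \eqref{test0} is necessary when $\nu$ charges a ray, or when $n$ is fixed.

In the proof we use the time change of \cite{BCQ}, and we change the measure as in \cite{Jing} for a finite part of $\nu$ only. For the remaining jumps we couple three multiples of $\nu$ so that the average of the two outer marks equals the middle mark up to a second order error, \emph{in conditional mean}. The control of the middle problem does not see the extra randomness, and an adjoint equation then removes the first order error. Couplings of L\'evy measures with a reservoir at the origin appear in Guillen, Mou, \'Swi\k{e}ch \cite{GMS}, and couplings along rays in \cite{GKM}. Our construction adapts the projection in the convex order of Alfonsi, Corbetta, Jourdain \cite{ACJ} and the inverse transform martingale coupling of Jourdain, Margheriti \cite{JM}. The obstacle is handled by the optimal stopping representation of Quenez, Sulem \cite{QS}, so we never estimate a difference of reflection terms. No estimate from Section 4 of \cite{LW} is used.

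Section 2 collects facts on RBSDEs and discusses the test. Section 3 sets up the control problem and shows that its value does not depend on how the jumps are parametrized. Section 4 proves the regularity theorem, and Section 5 proves the converse results.

\section{Preliminaries}

Fix $T>0$. Let $E=\R^k\setminus\{0\}$, let $\Sph$ be the unit sphere of $\R^k$, and put $\ell(e)=1\wedge|e|$. Let $\nu$ be a measure on $E$ with $m_\nu:=\int\ell^2\dd\nu<\infty$. We are given a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $N$ with compensator $\dd s\,\nu(\dd e)$; its compensated measure is $\tilde N$. For a problem starting at time $t$ we use the augmented filtration generated by the increments of $B$ and $N$ after $t$.

A function $\varphi$ on a convex set is {\it $K$-semiconcave} if $\varphi-K|\cdot|^2$ is concave. If $\varphi$ is also $K$-Lipschitz, then at each interior point $a$ there is a supergradient $\sfp$ with
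\begin{equation}\label{super}
|\sfp|\le K,\qquad \varphi(a')\le\varphi(a)+\sfp\cdot(a'-a)+K|a'-a|^2\quad\text{for all }a'.
\end{equation}
We always take the supergradient of least norm. It is a Borel function of $a$ and of any parameter on which $\varphi$ depends continuously.

\subsection{Reflected backward equations with jumps}

Let $f(s,y,z,v)$ be predictable, bounded, uniformly Lipschitz in $(y,z,v)$ and nondecreasing in $v$, and let $0\le l\le C\ell$. Let $S$ be adapted and c\`adl\`ag with $\E\sup_s|S_s|^2<\infty$, and let $\xi\le S_T$ be square integrable. Consider on $[t,T]$
\begin{equation}\label{rbsde}
\left\{\begin{aligned}
&-\dd Y_s=f\Big(s,Y_s,Z_s,\int_E lV_s\,\dd\nu\Big)\dd s-\dd A_s-Z_s\dd B_s-\int_EV_s(e)\tilde N(\dd s,\dd e),\\
&Y_T=\xi,\qquad Y\le S,\qquad \int_t^T(S_{s-}-Y_{s-})\,\dd A_s=0,
\end{aligned}\right.
\end{equation}
with $A$ predictable and increasing, $A_t=0$.

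\begin{lemma}\label{known}
{\rm(i)} Equation \eqref{rbsde} has a unique square integrable solution. The process $Y$ is the decreasing limit, as $m\to\infty$, of the solutions of the non-reflected equations with driver $f-m(y-S_s)^+$ and terminal value $\xi$.

{\rm(ii)} For a stopping time $\tau\in[t,T]$, let $Y^\tau$ solve the non-reflected equation with driver $f$ on $[t,\tau]$ and terminal value $S_\tau\mathbf 1_{\{\tau<T\}}+\xi\mathbf 1_{\{\tau=T\}}$. Then $Y_t=\inf_\tau Y^\tau_t$.
\end{lemma}

Part (i) is in \cite[Theorems 4.2 and 5.1]{Ess}, and part (ii) is the characterization theorem of \cite{QS}; both are stated there for lower obstacles. The proof of (ii) is short and works in any dimension. Comparison gives $Y_t\le Y_t^\tau$. For $\tau=\inf\{s:Y_s\ge S_s-\iota\}\wedge T$ one has $A_\tau=0$, and hence $Y^\tau_t\le Y_t+C\iota$.

\subsection{An integral test for L\'evy measures}

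Write the restriction of $\nu$ to the unit ball in polar coordinates:
\begin{equation}\label{polar}
\int_{|e|\le1}\varphi(e)\,\nu(\dd e)=\int_\Sph\int_{(0,1]}\varphi(r\omega)\,\mu_\omega(\dd r)\,\varsigma(\dd\omega).
\end{equation}
Here $\varsigma$ is a finite measure and $\mu_\omega$ is a Borel kernel. One may take for $\varsigma$ the image of $\mathbf 1_{\{|e|\le1\}}|e|^2\nu(\dd e)$ under $e\mapsto e/|e|$. Define
$$
M_\omega(r)=\mu_\omega((r,1]),\qquad
\underline\mu_\omega(r)=\inf_{0<a<a'<r}\frac{\mu_\omega((a,a'])}{a'-a},\qquad
\vartheta(r\omega)=\frac{\mu_\omega([r,1])}{\underline\mu_\omega(r)},
$$
with $0/0=0$, $M_\omega(r)=0$ for $r\ge1$, and $\vartheta(e)=0$ for $|e|>1$. Rational $a,a'$ suffice, so these functions are Borel. A different choice in \eqref{polar} multiplies $\mu_\omega$ by a factor depending only on $\omega$, and leaves $\vartheta$ unchanged $\nu$-a.e. Thus $\cI(\nu)$ in \eqref{test0} is well defined. Clearly $\cI(\nu)\le\nu(E)$.

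\begin{proposition}\label{examples}
{\rm(i)} Suppose that $\mu_\omega(\dd r)=p_\omega(r)\dd r$ and $p_\omega(r)\le\Lambda p_\omega(r')$ for $0<r'<r\le1$. Then $\cI(\nu)\le\Lambda^3m_\nu$.

{\rm(ii)} Suppose that $\mu_\omega([r,1])\le Cr^{-\alpha}$ and $\mu_\omega(\dd r)\ge C^{-1}r^{-1-\beta}\dd r$, where $0<\alpha<2$ and $\beta>\frac32\alpha-1$. Then $\cI(\nu)<\infty$.
\end{proposition}

\begin{proof}
(i) We drop $\omega$. We have $\vartheta\le\Lambda M/p$ where $p>0$, and
$$M(r)^2=2\int_r^1p(y)\int_r^yp(y')\,\dd y'\dd y\le2\Lambda p(r)\int_r^1(y-r)p(y)\,\dd y .$$
Hence $\int\vartheta^2p\,\dd r\le\Lambda^3\int y^2p(y)\,\dd y$.

(ii) Here $\vartheta(r\omega)\le C^2r^{1+\beta-\alpha}$ and $2(1+\beta-\alpha)>\alpha$.
\end{proof}

For a self-decomposable law, $rp_\omega(r)$ is nonincreasing \cite[Theorem 15.10]{Sato}, so (i) applies with $\Lambda=1$. This includes the stable, exponentially tempered stable and gamma laws, with arbitrary spherical part. Part (i) also applies to every measure that lies between two multiples of such a measure on the unit ball. Part (ii) allows singular radial components.

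\section{The reflected recursive control problem}

\subsection{Formulation}

Let $U$ be a compact metric space. A control is a predictable $U$-valued process. Given $(t,x)\in[0,T]\times\R^n$ and a control $u$, the state solves
$$
\dd X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd B_s+\int_E\gamma(s,X_{s-},u_s,e)\tilde N(\dd s,\dd e),\qquad X_t=x .
$$
Let $Y^{t,x;u}$ solve \eqref{rbsde} with driver $f(s,X_s,y,z,v,u_s)$, terminal value $\Phi(X_T)$ and obstacle $h(s,X_s)$. The value function is
$$W(t,x)=\inf_uY_t^{t,x;u}.$$
Conditioning on the noise before $t$ shows that this is also the essential infimum used in \cite{BHuL,LW}, where controls may depend on that noise.

Fix $K\ge1$. The values of $\sigma$ carry the Hilbert--Schmidt norm, and derivatives carry the operator norm. We call a $C^1$ map $\varphi$ of $(t,x)$ {\it $\kappa$-regular} if $|\varphi|\le\kappa$ and both $\varphi$ and its derivative are $\kappa$-Lipschitz. We set $\gamma(t,x,u,0)=0$.

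\begin{description}
\item[(H$_1$)] The maps $b,\sigma,\gamma$ are Borel and continuous in $u$. For all $u$ and $e$, the maps $b(\cdot,\cdot,u)$ and $\sigma(\cdot,\cdot,u)$ are $K$-regular, and $\gamma(\cdot,\cdot,u,e)$ is $K\ell(e)$-regular.
\item[(H$_2$)] The driver $f$ is continuous, bounded by $K$ and nondecreasing in $v$. The functions $h$, $\Phi$ and $(t,x,y,z,v)\mapsto f(t,x,y,z,v,u)$ are $K$-Lipschitz and $K$-semiconcave. Moreover $\Phi\le h(T,\cdot)\le\Phi+K$, and $l$ is Borel with $0\le l\le K\ell$.
\item[(R)] For all $u\in U$ and $\omega\in\Sph$, the map $(t,x,r)\mapsto\gamma(t,x,u,r\omega)$ is $C^1$ on $[0,T]\times\R^n\times[0,1]$. Its derivative in $r$ is bounded by $K$ and is $K$-Lipschitz in $(t,x,r)$.
\end{description}

Condition (R) holds for a suitable $K$ if $\gamma=\gamma_0(t,x,u)e$ for $|e|\le1$, with $\gamma_0$ regular uniformly in $u$. It asks for no continuity in $\omega$, and nothing of $l$.

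\begin{remark}\rm
Conditions (H$_1$) and (H$_2$) are the hypotheses of \cite[Section 4]{LW} without $\nu(E)<\infty$, with two differences. First, $h$ and $\Phi$ may be unbounded here. Second, we list the semiconcavity of $h$, which is used in the proof in \cite{LW} although it is not among the stated hypotheses. It cannot be omitted: $b=\sigma=\gamma=0$, $f=1$, $\Phi=0$ and $h=1\wedge|x|$ give $W=\min\{T-t,1,|x|\}$.
\end{remark}

\subsection{The penalized PIDE and a change of the mark space}

Let $W^m$ be the value function of the non-reflected problem with driver $f-m(y-h)^+$. Exchanging two infima in Lemma \ref{known}(i) gives $W^m\downarrow W$. Put
\begin{align*}
\mathcal B^u\varphi&=\int_E\big[\varphi(t,x+\gamma)-\varphi(t,x)-\varphi_x(t,x)\cdot\gamma\big]\dd\nu,&
\mathcal C^u\varphi&=\int_E\big[\varphi(t,x+\gamma)-\varphi(t,x)\big]l\,\dd\nu .
\end{align*}
By Buckdahn, Hu, Li \cite[Theorems 4.1 and 5.1]{BHuL}, which hold for any L\'evy measure on any punctured Euclidean space under our assumptions on the coefficients, $W^m$ is the unique continuous viscosity solution of at most linear growth of
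\begin{equation}\label{pide}
\varphi_t+\inf_{u\in U}\Big\{b\cdot\varphi_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top\varphi_{xx})+\mathcal B^u\varphi+f(t,x,\varphi,\varphi_x\sigma,\mathcal C^u\varphi,u)\Big\}=m(\varphi-h)^+
\end{equation}
with $\varphi(T,\cdot)=\Phi$. Viscosity solutions can be defined by test functions touching at global extrema \cite{BBP,BHuL}, so the notion depends on the jumps only through $\mathcal B^u$ and $\mathcal C^u$. Note also that $W=\inf_mW^m$ is upper semicontinuous.

\begin{lemma}\label{marks}
Assume {\rm(H$_1$)} and {\rm(H$_2$)}. Let $\Pi$ be a $\sigma$-finite measure on a standard Borel space $F$. Let $\mathsf e:F\to\R^k$ and $w:F\to[0,\infty)$ be Borel, with $w\le C\ell(\mathsf e)$. Suppose that the images of $\Pi$ and $w\Pi$ under $\mathsf e$, restricted to $E$, are $\nu$ and $l\nu$. Then the problem in which $(E,\nu,\gamma,l)$ is replaced by $(F,\Pi,\gamma(\cdot,\mathsf e),w)$ has value function $W$.
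\end{lemma}

\begin{proof}
Choose a Borel $\chi\in L^2(\Pi)$ with $0<\chi\le1$ and $\chi\ge\ell(\mathsf e)$, and a Borel injection $j$ of $F$ into the unit circle. The injection $\chi j$ identifies $F$ with a Borel subset of $\R^2\setminus\{0\}$. It turns $\Pi$ into a L\'evy measure, and the new coefficients satisfy bounds of the same form as the old ones. The operators $\mathcal B^u$ and $\mathcal C^u$ are unchanged. By uniqueness for \eqref{pide}, the penalized value functions agree. So do their limits.
\end{proof}

\section{Regularity of the value function}

\begin{theorem}\label{main}
Assume {\rm(H$_1$)}, {\rm(H$_2$)}, {\rm(R)} and $\cI(\nu)<\infty$, and let $\delta\in(0,T)$. There is a constant $C_\delta$ such that, for all $a_0,a_1\in[0,T-\delta]\times\R^n$ and $\lambda\in[0,1]$,
\begin{gather*}
|W(a_1)-W(a_0)|\le C_\delta|a_1-a_0|,\\
\lambda W(a_1)+(1-\lambda)W(a_0)\le W\big(\lambda a_1+(1-\lambda)a_0\big)+C_\delta\lambda(1-\lambda)|a_1-a_0|^2 .
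\end{gather*}
The constant depends only on $K,T,\delta$ and upper bounds for $m_\nu$ and $\cI(\nu)$. If $\nu(E)<\infty$, the same holds without {\rm(R)}, with $\nu(E)$ in place of $\cI(\nu)$.
\end{theorem}

In this section $C$ denotes constants with this dependence. In particular they do not depend on $n$, $d$ or $U$. We deduce the theorem from a three-point estimate.

\begin{proposition}\label{three}
Under the assumptions of Theorem \ref{main}, let $t>0$, $|\eta|\le\delta/4$ and $x,\xi\in\R^n$. For $i\in\{-1,0,1\}$ put $t_i=t-i\eta$ and $x_i=x+i\xi$, and suppose that $t_i\in[0,T-\delta]$. With $\eps=|\eta|+|\xi|$,
\begin{gather}
W(t_{\pm1},x_{\pm1})\le W(t,x)+C\eps,\label{p1}\\
W(t_1,x_1)+W(t_{-1},x_{-1})\le2W(t,x)+C\eps^2.\label{p2}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Apply the proposition with $\delta/2$. By \eqref{p1}, $W$ is locally, hence globally, $C$-Lipschitz on $(0,T-\delta]\times\R^n$. It also gives $W(0,x)\le W(\eta,x)+C\eta$ for small $\eta>0$. Together with upper semicontinuity this shows that $W(\eta,x)\to W(0,x)$, so the Lipschitz bound extends to $t=0$. By \eqref{p2}, the continuous function $W-C|\cdot|^2$ is locally midpoint concave, and hence concave.
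\end{proof}

The rest of the section proves Proposition \ref{three}. We first build the noise, then place the three problems on it, and finally estimate their first and second differences.

\subsection{A coupling of three multiples of the L\'evy measure}

\begin{lemma}\label{split}
Let $\cI(\nu)<\infty$. Then $\nu=\nu'+\nu''$, where $\nu'$ is a measure with $\nu'(E)\le m_\nu+8\cI(\nu)$, and $\nu''$ is the restriction to $E$ of the image of $\varsigma(\dd\omega)\dd a$ on $\Sph\times(0,\infty)$ under $(\omega,a)\mapsto g_\omega(a)\omega$. Here $g_\omega(a)\in[0,1]$ is jointly Borel and nonincreasing in $a$. Each $g_\omega$ is $L_\omega(a)$-Lipschitz on $[a,\infty)$, where $L_\omega$ is nonincreasing and
\begin{equation}\label{Lbound}
\iint g_\omega(a)^2\,\dd a\,\varsigma(\dd\omega)\le m_\nu,\qquad
\iint a^2L_\omega(a)^2\,\dd a\,\varsigma(\dd\omega)\le\cI(\nu).
\end{equation}
\end{lemma}

\begin{proof}
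Put $\cI_\omega=\int(1\wedge\vartheta(r\omega))^2\mu_\omega(\dd r)$. On the null set where $\cI_\omega$ or $\int r^2\mu_\omega(\dd r)$ is infinite, take $g_\omega=L_\omega=0$. Fix any other $\omega$. The function $G(a)=\inf\{r>0:M_\omega(r)\le a\}$ maps Lebesgue measure on $\{G>0\}$ to $\mu_\omega$. Let $L(a)=1/\underline\mu_\omega(G(a))$ if $G(a)>0$, and $L(a)=0$ otherwise. Then $L$ is nonincreasing. If $G(a)>0$ and $a\le a_1<a_2$, then
$$\underline\mu_\omega(G(a))\,\big(G(a_1)-G(a_2)\big)\le\mu_\omega\big((G(a_2),G(a_1))\big)\le a_2-a_1 .$$
So $G$ is $L(a)$-Lipschitz on $[a,\infty)$. Since $\mu_\omega([G(a),1])\ge a$ when $G(a)>0$, we get
$$\int_0^\infty\big(1\wedge aL(a)\big)^2\dd a\le\cI_\omega .$$
If $aL(a)>1$, the integrand is at least $1/4$ on $(a/2,a)$, so $a\le8\cI_\omega$. Now take $g_\omega(a)=G(8\cI_\omega+a)$ and $L_\omega(a)=L(8\cI_\omega+a)$. This removes mass at most $8\cI_\omega$ from $\mu_\omega$, and $\nu(|e|>1)\le m_\nu$.
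\end{proof}

The next lemma is the key step. Its first half adapts the convex hull formula of \cite{ACJ}, and its second half adapts the pairing of \cite{JM}. The point $\infty$ stands for the absence of a jump, and all functions of $a$ are set to zero there.

\begin{lemma}\label{ray}
Let $g:(0,\infty)\to[0,1]$ be nonincreasing and square integrable. Suppose that $g$ is $L(a)$-Lipschitz on $[a,\infty)$, where $L$ is nonincreasing and $J^2:=\int_0^\infty a^2L(a)^2\dd a<\infty$. For $|\lambda|\le1/2$ put
$$g_\pm(a)=g\big(a/(1\pm\lambda)\big),\qquad\bar g=\tfrac12(g_++g_-).$$
There are a measure $\pi$ on $\mathcal Q:=(0,\infty]^2\setminus\{(\infty,\infty)\}$ and a function $\beta$ with the following properties. Both marginals of $\pi$ coincide with Lebesgue measure on $(0,\infty)$, we have $\|\beta\|_{L^2}\le46\lambda^2J$, and
\begin{gather}
\int\varphi(a)\big[g(a)-\bar g(a')\big]\pi(\dd a,\dd a')=\int_0^\infty\varphi\beta\,\dd a\qquad\text{for all }\varphi\in L^2(0,\infty),\label{bary}\\
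\sum_\pm\int|g_\pm(a')-g(a)|^2\,\pi(\dd a,\dd a')=4\int_0^\infty g\beta\,\dd a.\label{var}
\end{gather}
If $g$ depends in a Borel way on a parameter, so do $\pi$ and $\beta$.
\end{lemma}

\begin{proof}
{\it Step 1: the function $\beta$.} Let $I(a)=\int_0^ag$, $\bar I(a)=\int_0^a\bar g$ and $H=I-\bar I$. Then $\bar I(a)$ is the average of $\kappa I(a/\kappa)$ over $\kappa=1\pm\lambda$. For a.e.\ $\kappa\in[\frac12,\frac32]$,
$$\partial_\kappa^2\big[\kappa I(a/\kappa)\big]=a^2\kappa^{-3}g'(a/\kappa)\in[-8a^2L(a/2),0].$$
Therefore
$$0\le H(a)\le4\lambda^2a^2L(a/2)\le\int_0^aq(y)\,\dd y,\qquad q(y):=8\lambda^2yL(y/2),\quad\|q\|_{L^2}\le23\lambda^2J .$$
Let $\hat H$ be the least concave majorant of $H$ on $[0,\infty)$, and let $q^*$ be the decreasing rearrangement of $q$. Then $0\le\hat H(a)\le\int_0^aq^*$, so $\hat H$ is continuous and nondecreasing with $\hat H(0)=0$. It is affine on each component of $\{\hat H>H\}$, and at the other points the $C^1$ function $H$ touches it from below. Thus $\hat H$ is $C^1$ on $(0,\infty)$. Put $\beta=\hat H'$. Since $0\le\beta(a)\le\hat H(a)/a$, Hardy's inequality gives $\|\beta\|_{L^2}\le2\|q\|_{L^2}$.

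The function $I-\hat H$ is concave. Indeed, it is concave near each point of $\{\hat H>H\}$, and at each other point the concave function $\bar I$ touches it from above. So it has a local supporting line from above at every point, which for a continuous function implies concavity. Hence $\tilde g:=g-\beta$ is nonincreasing. Being square integrable, it is also nonnegative.

{\it Step 2: the measure $\pi$.} Let $\chi=\bar g-\tilde g$, so that $\int_0^a\chi=\hat H(a)-H(a)\ge0$. For $0<y<\int_0^\infty\chi^+$ define
$$\alpha_\pm(y)=\inf\Big\{a:\int_0^a\chi^\pm>y\Big\}\in(0,\infty].$$
Then $\alpha_+\le\alpha_-$ and $\alpha_+<\infty$. The image of $\dd y$ under $\alpha_\pm$, restricted to $(0,\infty)$, is $\chi^\pm\dd a$. In particular $\chi(\alpha_+)>0$ for a.e.\ $y$, and $\chi(\alpha_-)<0$ for a.e.\ $y$ with $\alpha_-<\infty$. As $\tilde g(\alpha_+)\ge\tilde g(\alpha_-)$, for a.e.\ $y$
\begin{equation}\label{height}
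j(y):=\bar g(\alpha_+)-\bar g(\alpha_-)\ge\chi^+(\alpha_+)+\chi^-(\alpha_-)>0 .
\end{equation}
Define the symmetric measure
$$\pi^*=\int\big[\delta_{(\alpha_+(y),\alpha_-(y))}+\delta_{(\alpha_-(y),\alpha_+(y))}\big]\frac{\dd y}{j(y)} .$$
By \eqref{height}, $\int\varphi(\alpha_\pm)j^{-1}\dd y\le\int_{\{\pm\chi>0\}}\varphi\,\dd a$ for $\varphi\ge0$. So each marginal of $\pi^*$ is at most Lebesgue measure on $(0,\infty)$. Let $\pi$ be $\pi^*$ plus the missing mass, placed on the diagonal. For bounded $\varphi$ with bounded support,
$$\int\varphi(a)\big[\bar g(a)-\bar g(a')\big]\dd\pi=\int\big[\varphi(\alpha_+)-\varphi(\alpha_-)\big]\dd y=\int\varphi\chi\,\dd a .$$
Adding $\int\varphi(g-\bar g)\dd a$ gives \eqref{bary}, which extends to $L^2$ by density.

Since $\|g_+\|^2_{L^2}+\|g_-\|_{L^2}^2=2\|g\|_{L^2}^2$, the left side of \eqref{var} equals $4\int g(a)[g(a)-\bar g(a')]\dd\pi$. So \eqref{var} follows from \eqref{bary}. Finally, $\hat H$ is a supremum over chords with rational endpoints, and the later steps are explicit. This gives the Borel dependence.
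\end{proof}

Fix the data of Proposition \ref{three}, and put
$$T_i=T-t_i=T_0+i\eta,\qquad c=\delta/2,\qquad\theta=T_0-c,\qquad\lambda=\eta/\theta\in[-\tfrac12,\tfrac12].$$
For any triple $(\varphi^i)$ write
$$\Delta_\pm\varphi=\varphi^{\pm1}-\varphi^0,\qquad|\Delta\varphi|=|\Delta_+\varphi|+|\Delta_-\varphi|,\qquad\Delta^2\varphi=\Delta_+\varphi+\Delta_-\varphi .$$
We shall use the product rule
\begin{equation}\label{prod}
\Delta^2(\varphi\psi)=\varphi^0\Delta^2\psi+\psi^0\Delta^2\varphi+\sum_\pm\Delta_\pm\varphi\,\Delta_\pm\psi .
\end{equation}
Let $\pi_\omega,\beta_\omega$ be given by Lemma \ref{ray} for $g_\omega$. The new mark space is the disjoint union $F$ of $F_1=E$, $F_2=E$ and $F_3=\Sph\times\mathcal Q$. On it we define a measure $\Pi$ and functions $\mathsf e_i,\kappa_i,w$ as follows:
$$
\begin{array}{c|cccc}
 &\Pi&\mathsf e_i&\kappa_i&w\\ \hline
F_1&c\,\nu(\dd e)&e&1&l(e)/c\\
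F_2&\theta\,\nu'(\dd e)&e&1+i\lambda&0\\
F_3&\theta\,\varsigma(\dd\omega)\pi_\omega(\dd a,\dd a')&r^i\omega&1&0
\end{array}
$$
Here $r^0=g_\omega(a)$ and $r^{\pm1}=g_\omega(a'/(1\pm\lambda))$ on $F_3$, and we set $r^i=0$ elsewhere. If $\nu$ is finite and (R) is not assumed, we take $\nu'=\nu$ and $F_3=\emptyset$. In both cases $c+\theta(1+i\lambda)=T_i$ shows that
\begin{equation}\label{images}
\mathsf e_i\text{ maps }\kappa_i\Pi\text{ to }T_i\nu\text{ and }w\kappa_i\Pi\text{ to }l\nu\quad\text{on }E .
\end{equation}
The weight $w$ lives on $F_1$, where the three marks coincide. This is why $l$ need not be regular.

Write $\|\cdot\|$ for the norm of $L^2(\Pi)$. Call a function on $F$ {\it visible} if, on $F_3$, it does not depend on $a'$ and vanishes when $a=\infty$. Let $\psi=-2\beta_\omega(a)$ on $F_3$ and $\psi=0$ elsewhere, and put $\psi^\perp=\Delta^2r-\psi$. Lemma \ref{ray}, \eqref{Lbound} and the Cauchy--Schwarz inequality give
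\begin{equation}\label{static}
\|\Delta_\pm r\|\le C|\eta|,\qquad\|\psi\|\le C\eta^2,\qquad
\int_F\varphi\,\psi^\perp\dd\Pi=0\quad\text{for all visible }\varphi\in L^2(\Pi).
\end{equation}

\subsection{The three controlled systems}

From now on time runs in $[0,1]$. Under $\PP$, let $B$ be a Brownian motion and $N$ an independent Poisson measure on $[0,1]\times F$ with compensator $\dd s\,\Pi$. Let $\tilde N=N-\dd s\,\Pi$, and let $\mathbb F$ be the augmented filtration of $(B,N)$. Delete the points of $N$ with $a=\infty$ and forget the coordinate $a'$. This gives a Poisson measure $N^\circ$ with marks in the disjoint union of $F_1$, $F_2$ and $\Sph\times(0,\infty)$. Let $\mathbb G=(\mathcal G_s)$ be the augmented filtration of $(B,N^\circ)$. Integrals against the compensated measure of $N^\circ$ are integrals of visible functions against $\tilde N$.

Since $\Pi(F_2)<\infty$, we may define
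$$\dd\PP_i=(1+i\lambda)^{N([0,1]\times F_2)}e^{-i\lambda\Pi(F_2)}\,\dd\PP .$$
Under $\PP_i$, $B$ is still a Brownian motion, and $N$ is an independent Poisson measure with compensator $\dd s\,\kappa_i\Pi$. The density and its inverse have all moments.

Let $\phi^i(s)=t_i+T_is$, which maps $[0,1]$ onto $[t_i,T]$ and satisfies $\Delta^2\phi=0$. Put $\hat h(t,\cdot)=h(t,\cdot)$ for $t<T$ and $\hat h(T,\cdot)=\Phi$. For a control $u$ and a stopping time $\tau\le1$, both for $\mathbb F$, consider
\begin{gather}
\dd X^i=\Big[T_ib(\Xi^i)-i\eta\int_E\gamma(\Xi^i,e)\nu'(\dd e)\Big]\dd s+\sqrt{T_i}\,\sigma(\Xi^i)\dd B+\int_F\gamma(\Xi^i,\mathsf e_i)\,\dd\tilde N,\label{Xi}\\
-\dd Y^i=\Big[T_if(\Theta^i)+i\eta\int_{F_2}V^i\dd\nu'\Big]\dd s-Z^i\dd B-\int_FV^i\,\dd\tilde N\quad\text{on }[0,\tau],\label{Yi}
\end{gather}
with $X^i_0=x_i$ and $Y^i_\tau=\hat h(\phi^i(\tau),X^i_\tau)$. The argument $u_s$ is suppressed, and
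$$\Xi^i_s=(\phi^i(s),X^i_{s-}),\qquad\Theta^i_s=\Big(\Xi^i_s,\;Y^i_{s-},\;T_i^{-1/2}Z^i_s,\;\int_FwV^i_s\,\dd\Pi\Big).$$
We solve these equations under $\PP_i$, where the terms with $i\eta$ combine with $\tilde N$ to give the $\PP_i$-compensated measure. After the time change $\phi^i$ and Brownian scaling, they are the state equation and the stopped backward equation started at $(t_i,x_i)$. The mark space is $(F,\kappa_i\Pi/T_i)$, the jump coefficient is $\gamma(\cdot,\mathsf e_i)$, and the weight is $T_iw$. By \eqref{images} and Lemmas \ref{marks} and \ref{known}(ii),
\begin{equation}\label{upper}
W(t_{\pm1},x_{\pm1})\le Y_0^{\pm1}\qquad\text{for all }u,\tau .
\end{equation}
The functions $\mathsf e_0$ and $w$ are visible, so for $i=0$ the same lemmas apply to $(B,N^\circ)$. Given $\iota>0$, we can thus fix a $\mathbb G$-predictable $u$ and a $\mathbb G$-stopping time $\tau$ such that
\begin{equation}\label{near}
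Y_0^0\le W(t,x)+\iota .
\end{equation}
Then $\Xi^0$ and $\Theta^0$ are $\mathbb G$-predictable.

For $s\le\tau$, $s<1$, let $\sfp_s=(\sfp^t,\sfp^x,\sfp^y,\sfp^z,\sfp^v)_s$ be the supergradient \eqref{super} of $f(\cdot,u_s)$ at $\Theta^0_s$. Otherwise let $\sfp_s=0$. This process is $\mathbb G$-predictable and bounded by $K$, and $\sfp^v\ge0$ because $f$ is nondecreasing in $v$. Let $\mathcal Z$ be the stochastic exponential of
$$\sqrt{T_0}\int\sfp^z\dd B+T_0\iint\sfp^vw\,\dd\tilde N,$$
and put $\dd\Q=\mathcal Z_1\dd\PP$. The weight $w$ is visible, nonnegative, bounded and in $L^2(\Pi)$. So $\mathcal Z$ is a positive $\mathbb G$-adapted martingale with all moments. Under $\Q$, $B$ has drift $\sqrt{T_0}\,\sfp^z$, and $N$ has compensator $(1+T_0\sfp^vw)\,\dd s\,\Pi$, which lies between $\dd s\,\Pi$ and $C\,\dd s\,\Pi$.

The forward coefficients and $f$ are bounded, and $\hat h$ grows at most linearly. By the Burkholder--Davis--Gundy inequality, the variables
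$$\sup|X^i|,\qquad\sup|Y^i|,\qquad\int_0^\tau|Z^i|^2\dd s+\int_0^\tau\!\!\int_F|V^i|^2\dd N$$
have all moments under $\PP_i$. By H\"older's inequality they have all moments under $\PP$ and $\Q$ as well. This justifies taking expectations in It\^o's formula below.

We shall use two standard inequalities. For $p\in\{1,2\}$ and predictable integrands,
\begin{equation}\label{fwd}
\E^\Q\sup_{s'\le s}\Big|\int_0^{s'}\Big(\alpha^1\dd r+\alpha^2\dd B+\int_F\alpha^3\dd\tilde N\Big)\Big|^p\le C\,\E^\Q\Big(\int_0^s\big(|\alpha^1|^2+|\alpha^2|^2+\|\alpha^3\|^2\big)\dd r\Big)^{p/2}.
\end{equation}
Indeed, passing to the $\Q$-martingales adds a drift bounded by $C(|\alpha^2|+\|\alpha^3\|)$. One then applies Doob's inequality for $p=2$ and Lenglart's inequality $\E\sup|M|\le3\E\langle M\rangle^{1/2}$ for $p=1$. Neither constant depends on the dimension.

Next, let $-\dd y=\mathsf g\,\dd s-z\,\dd B-\int v\,\dd\tilde N$ on $[0,\tau]$, with the integrability just described and $|\mathsf g|\le\chi+C(|y|+|z|+\|v\|)$. It\^o's formula for $e^{C's}y^2$ under $\Q$, with $C'$ large, gives
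\begin{equation}\label{bwd}
|y_0|^2+\E^\Q\int_0^\tau\big(|y|^2+|z|^2+\|v\|^2\big)\dd s\le C\,\E^\Q\Big[|y_\tau|^2+\int_0^\tau\chi^2\dd s\Big].
\end{equation}

\subsection{First and second differences}

Put $\Upsilon=\eps+\sup_{s\le1}|\Delta X_s|$.

\begin{lemma}\label{first}
We have $\E^\Q\Upsilon^2\le C\eps^2$, $\E^\Q\int_0^\tau(|Z^0|^2+\|V^0\|^2)\dd s\le C$, and
$$|\Delta_\pm Y_0|^2+\E^\Q\int_0^\tau\big(|\Delta_\pm Y|^2+|\Delta_\pm Z|^2+\|\Delta_\pm V\|^2\big)\dd s\le C\eps^2 .$$
\end{lemma}

\begin{proof}
By (H$_1$) and (R),
$$|\gamma(\Xi^{\pm1},\mathsf e_{\pm1})-\gamma(\Xi^0,\mathsf e_0)|\le K\ell(\mathsf e_0)|\Delta\Xi|+K|\Delta r| .$$
By \eqref{images} and \eqref{static}, the $L^2(\Pi)$ norm of this difference is at most $C(\eps+|\Delta X_{s-}|)$. The differences of the other coefficients in \eqref{Xi} satisfy the same bound, because $\nu'(E)\le C$ and $T_i\in[\delta,T]$. The first claim follows from \eqref{fwd} with $p=2$ and Gronwall's lemma.

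By (H$_2$), $|Y^0_\tau-\Phi(x)|\le C(1+|X^0_\tau-x|)$, and \eqref{fwd} gives $\E^\Q\sup|X^0-x|^2\le C$. Applying \eqref{bwd} to $Y^0-\Phi(x)$ proves the second claim.

The three times $\phi^i(\tau)$ are either all equal to $T$ or all smaller, so $|\Delta Y_\tau|\le C\Upsilon$. Moreover
\begin{equation}\label{Theta}
|\Delta_\pm\Theta|\le C\big(\Upsilon+\eps|Z^0|+|\Delta_\pm Y_{s-}|+|\Delta_\pm Z|+\|\Delta_\pm V\|\big),
\end{equation}
and $|\eta\int_{F_2}V^{\pm1}\dd\nu'|\le C\eps\|V^0\|+C\|\Delta_\pm V\|$. So \eqref{bwd} applies to $\Delta_\pm Y$ with $\chi=C(\Upsilon+\eps|Z^0|+\eps\|V^0\|)$, which proves the last claim.
\end{proof}

The second difference $D=\Delta^2X$ need not be of order $\eps^2$. It has this order when tested against quantities that the middle problem can observe.

\begin{lemma}\label{second}
Let $\zeta$ be an $\R^n$-valued $\mathcal G_\tau$-measurable variable, and $\chi$ an $\R^n$-valued $\mathbb G$-progressive process, both bounded by $1$. Then
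$$\Big|\E^\Q\Big[\zeta\cdot D_\tau+\int_0^\tau\chi_s\cdot D_s\,\dd s\Big]\Big|\le C\eps^2 .$$
\end{lemma}

\begin{proof}
{\it Step 1: linearization.} Let $\mathsf A=T_0b_x(\Xi^0)$, $\mathsf A_j=\sqrt{T_0}\,\sigma^j_x(\Xi^0)$ for the columns $\sigma^j$ of $\sigma$, and $\Gamma=\gamma_x(\Xi^0,\mathsf e_0)$. On $F_3$ let $\gamma_r(\Xi)$ be the derivative of $r\mapsto\gamma(\Xi,r\omega)$ at $r^0$, and set $\gamma_r=0$ elsewhere. Since $\Delta^2\phi=0$,
$$\Delta^2\gamma(\Xi,\mathsf e)=\Gamma D_{s-}+\gamma_r(\Xi^0)\psi^\perp+R'+R'',$$
where
\begin{align*}
R'&=\sum_\pm\big[\gamma(\Xi^{\pm1},\mathsf e_0)-\gamma(\Xi^0,\mathsf e_0)-\nabla_{t,x}\gamma(\Xi^0,\mathsf e_0)\Delta_\pm\Xi\big]\\
&\qquad+\sum_\pm\big[\gamma_r(\Xi^{\pm1})-\gamma_r(\Xi^0)\big]\Delta_\pm r+\gamma_r(\Xi^0)\psi,\\
R''&=\sum_\pm\big[\gamma(\Xi^{\pm1},\mathsf e_{\pm1})-\gamma(\Xi^{\pm1},\mathsf e_0)-\gamma_r(\Xi^{\pm1})\Delta_\pm r\big].
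\end{align*}
By (H$_1$) and (R), $|R'|\le C(\ell(\mathsf e_0)\Upsilon^2+\Upsilon|\Delta r|+|\psi|)$ and $|R''|\le C|\Delta r|^2$. Hence \eqref{static} gives
$$\|R'\|\le C\Upsilon^2,\qquad\int_F|R''|\,\dd\Pi\le C\eps^2 .$$
By Taylor's formula and \eqref{prod}, the second differences of the drift and of the $j$th diffusion coefficient in \eqref{Xi} are $\mathsf AD_{s-}+R^0$ and $\mathsf A_jD_{s-}+R^j$, with $|R^0|+(\sum_{j\ge1}|R^j|^2)^{1/2}\le C\Upsilon^2$. Here we used that $\int\gamma(\cdot,e)\nu'(\dd e)$ is $C$-Lipschitz.

Write $D=D'+D''$, where $D''_0=0$ and
$$\dd D''=\mathsf AD''\dd s+\sum_j\mathsf A_jD''\dd B^j+\int_F\big(\Gamma D''_{s-}+\gamma_r(\Xi^0)\psi^\perp\big)\dd\tilde N .$$
Then $D'_0=0$, and $D'$ solves the same linear equation with the sources $R^0,R^j,R',R''$ in place of $\gamma_r(\Xi^0)\psi^\perp$. Both $\sup|D'|$ and $\sup|D''|$ lie in $L^2(\PP)\subset L^1(\Q)$.

{\it Step 2: $D'$ is of second order.} We have
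$$\E^\Q\sup_s\Big|\int_0^s\!\!\int_FR''\dd\tilde N\Big|\le C\,\E^\Q\int_0^1\!\!\int_F|R''|\,\dd\Pi\,\dd s\le C\eps^2 .$$
For the other terms we use \eqref{fwd} with $p=1$ and Lemma \ref{first}. With $D^*_s=\sup_{r\le s}|D'_r|$,
$$\E^\Q D^*_s\le C\eps^2+C\,\E^\Q\Big(D^*_s\int_0^sD^*_r\,\dd r\Big)^{1/2}\le C\eps^2+\tfrac12\E^\Q D_s^*+C\int_0^s\E^\Q D^*_r\,\dd r .$$
Gronwall's lemma gives $\E^\Q D_1^*\le C\eps^2$.

{\it Step 3: $D''$ does not contribute.} The coefficients $\mathsf A,\mathsf A_j,\Gamma$ and $\gamma_r(\Xi^0)$ are $\mathbb G$-predictable, and $\Gamma$ is visible. Under $\PP$ and in the filtration $\mathbb G$, solve on $[0,\tau]$ the linear equation
$$-\dd P=\Big[\mathsf A^\top P+\sum_j\mathsf A_j^\top Q^j+\int_F\Gamma^\top R\,\dd\Pi+\mathcal Z\chi\Big]\dd s-\sum_jQ^j\dd B^j-\int_FR\,\dd\tilde N,\qquad P_\tau=\mathcal Z_\tau\zeta .$$
By \cite[Theorem 2.1]{BBP} it has a square integrable solution, and $R$ is visible. It\^o's product rule in $\mathbb F$ gives
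$$\E^\Q\Big[\zeta\cdot D''_\tau+\int_0^\tau\chi\cdot D''\dd s\Big]=\E\Big[P_\tau\cdot D''_\tau+\int_0^\tau\mathcal Z\chi\cdot D''\dd s\Big]=\E\int_0^\tau\!\!\int_F\big(R\cdot\gamma_r(\Xi^0)\big)\psi^\perp\dd\Pi\,\dd s .$$
For almost every time and sample point, $R\cdot\gamma_r(\Xi^0)$ is a visible element of $L^2(\Pi)$. So the right side vanishes by \eqref{static}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{three}]
Inequality \eqref{p1} follows from \eqref{upper}, \eqref{near} and Lemma \ref{first} on letting $\iota\to0$. For \eqref{p2} it suffices in the same way to show $\Delta^2Y_0\le C\eps^2$.

By \eqref{super}, the second difference of the drivers in \eqref{Yi} satisfies
\begin{multline*}
T_0\Delta^2f(\Theta)+\eta\big[f(\Theta^1)-f(\Theta^{-1})\big]+\eta\int_{F_2}(V^1-V^{-1})\,\dd\nu'\\
\le T_0\,\sfp\cdot\Delta^2\Theta+C\Big(\eps^2+|\Delta\Theta|^2+\sum_\pm\|\Delta_\pm V\|^2\Big).
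\end{multline*}
By \eqref{prod}, the $z$-component of $\Delta^2\Theta$ differs from $T_0^{-1/2}\Delta^2Z$ by at most $C(\eps|\Delta Z|+\eps^2|Z^0|)$. Using \eqref{Theta}, we see that the driver of $\Delta^2Y$ is, for a.e.\ $s$, at most
$$T_0\sfp^x\cdot D+T_0\sfp^y\Delta^2Y+\sqrt{T_0}\,\sfp^z\cdot\Delta^2Z+T_0\sfp^v\int_Fw\,\Delta^2V\,\dd\Pi+\mathcal R,$$
where
$$\mathcal R=C\Big(\Upsilon^2+\eps^2|Z^0|^2+|\Delta Y|^2+|\Delta Z|^2+\sum_\pm\|\Delta_\pm V\|^2\Big).$$
Lemma \ref{first} gives $\E^\Q\int_0^\tau\mathcal R\,\dd s\le C\eps^2$.

Let $\zeta$ be the $x$-component of the supergradient of $h$ at $(\phi^0(\tau),X^0_\tau)$ on $\{\tau<1\}$, and the supergradient of $\Phi$ at $X_1^0$ on $\{\tau=1\}$. It is $\mathcal G_\tau$-measurable and bounded by $K$, and $\Delta^2Y_\tau\le\zeta\cdot D_\tau+C\Upsilon^2$.

Put $\Lambda_s=\exp(T_0\int_0^s\sfp^y\dd r)$. By the choice of $\Q$, the terms in $\Delta^2Z$ and $\Delta^2V$ combine with the stochastic integrals to give $\Q$-martingales. It\^o's formula for $\Lambda\,\Delta^2Y$ therefore yields
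$$\Delta^2Y_0\le\E^\Q\Big[\Lambda_\tau\zeta\cdot D_\tau+\int_0^\tau T_0\Lambda_s\sfp^x_s\cdot D_s\,\dd s\Big]+C\eps^2 .$$
Since $\Lambda$ is bounded and $\mathbb G$-adapted, Lemma \ref{second} bounds the right side by $C\eps^2$.
\end{proof}

\section{Necessity of the conditions}

Fix $\delta\in(0,T)$ and put $\rho=(T+\delta)/2$. All examples in this section are uncontrolled, with $\sigma=f=l=0$ and $h=\Phi$.

\subsection{The integral test}

\begin{theorem}\label{nec}
Suppose that $\nu(\{r\omega:r>0\})=0$ for every $\omega\in\Sph$. Suppose also that there is $C_*$ such that, for every $n$ and all data satisfying {\rm(H$_1$)}, {\rm(H$_2$)} and {\rm(R)} with $K=1$, the function $W$ is $C_*$-semiconcave on $[0,T-\delta]\times\R^n$. Then
$$\cI(\nu)\le\frac4\rho\Big(\frac13+256(1+\rho^2)^2C_*^2\Big).$$
\end{theorem}

The idea is to record each jump in its own coordinate, and to put the kinks of $\Phi$ at the radii where the density of $\nu$ is small compared with its tail.

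\begin{proof}
Take the particular $\varsigma$ described after \eqref{polar}. It has no atoms. Put $v_i=2^{-i}$ for $i\ge1$, so that
\begin{equation}\label{layers}
\cI(\nu)\le4\sum_{i\ge1}v_i^2\,\nu(\vartheta>v_i).
\end{equation}
Let $I$ be a nonempty finite set of indices with $\nu(\vartheta>v_i)>1/\rho$; if there is no such index, we are done. For $i\in I$ choose a finite $m_i$ with $1/\rho\le m_i<\nu(\vartheta>v_i)$.

{\it Step 1: the position of the kinks.} For $y_0>0$ let $\mathcal R_i(y_0)$ be the set of $(\omega,r)$ such that $2y_0\le r\le1$ and
$$|M_\omega(r+y)-M_\omega(r)|\le|y|\,M_\omega(r)/v_i\qquad\text{for }|y|<y_0 .$$
Rational $y$ suffice, so this set is Borel. It increases as $y_0\downarrow0$. Suppose that $\vartheta(r\omega)>v_i$. By the definition of $\underline\mu_\omega$, there is $r'<r$ at which $M_\omega$ is differentiable and
$$v_i|M_\omega'(r')|<\mu_\omega([r,1])\le M_\omega(r').$$
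Then $(\omega,r')\in\mathcal R_i(y_0)$ for small $y_0$. Consequently, with $\sup\emptyset=0$,
$$\mu_\omega\{r:\vartheta(r\omega)>v_i\}\le\lim_{y_0\downarrow0}\ \sup\{M_\omega(r'):(\omega,r')\in\mathcal R_i(y_0)\}.$$
We now use monotone convergence and the measurable selection of near maximizers \cite[Proposition 7.50]{BS}, discarding a $\varsigma$-null set. We obtain $y_0>0$, Borel sets $O_i\subset\Sph$, and Borel maps $r_i$ on $O_i$ with graph in $\mathcal R_i(y_0)$, such that
$$\lambda_i(y):=\rho\int_{O_i}M_\omega(r_i(\omega)+y)\,\varsigma(\dd\omega),\qquad y>-y_0,$$
satisfies $\lambda_i:=\lambda_i(0)\ge\rho m_i\ge1$ for all $i\in I$. These quantities are finite because $r_i\ge2y_0$, and
\begin{equation}\label{slow}
|\lambda_i(y)-\lambda_i|\le\lambda_i|y|/v_i\qquad\text{for }|y|<y_0 .
\end{equation}
Put $\Sigma=\sum_{i\in I}v_i^2\lambda_i$, $p_i=\lfloor(\lambda_i-2\sqrt{\lambda_i})^+\rfloor$ and $p_i'=\lceil\lambda_i+2\sqrt{\lambda_i}\rceil$. Then $p_i'\le4\lambda_i$ and $p_i'-p_i\le6\sqrt{\lambda_i}$. By Chebyshev's inequality, a Poisson variable with mean $\lambda_i$ lies in $[p_i,p_i')$ with probability at least $3/4$.

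{\it Step 2: the data.} Partition $\Sph$ into Borel cells $C_1,\dots,C_n$ so that each $O_i$ is a union of cells. Let $J_i=\{j:C_j\subset O_i\}$, and for $j\in J_i$ let $r_{ij}$ be a value of $r_i$ on $C_j$. Since $\varsigma$ has no atoms, there is a sequence of such partitions along which $\max_j\varsigma(C_j)$ and the oscillations of the $r_i$ on the cells tend to zero.

The state is $(x,z)\in\R^n\times\R$, and $b=0$. If $|e|\le1$ and $e/|e|\in C_j$, let $\gamma(e)$ be $|e|$ times the $j$th basis vector. If $|e|>1$, let $\gamma(e)=0$. So $z$ does not move. Define
\begin{equation}\label{Psi}
\Psi_i(x,z)=\max\Big\{\sum_{j\in A}(x_j-r_{ij}+y_0)+(p-p_i)(v_iz-y_0)\Big\},
\end{equation}
where the maximum is over integers $p\in[p_i,p_i']$ and sets $A\subset J_i$ with at most $p$ elements.

The sum $\sum_iv_i\Psi_i$ is a maximum of affine functions. Their $x$-gradients have the form $\sum_iv_i\mathbf 1_{A_i}$. The square of a sum of distinct $v_i$'s is at most four times the sum of their squares, so the squared norm of such a gradient is at most $4\sum v_i^2p_i'\le16\Sigma$. Their $z$-derivatives are bounded by $6\sum v_i^2\sqrt{\lambda_i}\le\sqrt{12\Sigma}$. Hence
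$$\Phi=-\frac1{6\sqrt\Sigma}\sum_{i\in I}v_i\Psi_i$$
is concave and $1$-Lipschitz, and (H$_1$), (H$_2$), (R) hold with $K=1$. The state is a martingale, so Jensen's inequality shows that the obstacle $h=\Phi$ is inactive. Thus
$$W(T-\rho\kappa,0,z)=\E\,\Phi(X_\kappa,z),$$
where $X_\kappa\in\R^n$ is the compensated sum of the jumps during a time $\rho\kappa$.

Let $\mathcal N_i(y)=\#\{j\in J_i:x_j>r_{ij}+y\}$. Arrange the numbers $(x_j-r_{ij}+y_0)^+$, $j\in J_i$, as $w_1\ge w_2\ge\cdots$, and extend the list by zeros. For $|z|<y_0$,
\begin{equation}\label{cake}
\begin{aligned}
\Psi_i(x,z)&=\sum_{p\le p_i}w_p+\sum_{p_i<p\le p_i'}(w_p-y_0+v_iz)^+\\
&=\int_{-y_0}^{-v_iz}(\mathcal N_i(y)\wedge p_i)\,\dd y+\int_{-v_iz}^\infty(\mathcal N_i(y)\wedge p_i')\,\dd y .
\end{aligned}
\end{equation}

{\it Step 3: refining the partition.} Let $G_p(\lambda)=\E[\mathcal P_\lambda\wedge p]$, where $\mathcal P_\lambda$ is a Poisson variable with mean $\lambda$. Then $G_p'(\lambda)=\PP(\mathcal P_\lambda<p)$, so $G_p$ is smooth and concave. We claim that, for fixed $\kappa$ near $1$ and $|z|<y_0$, along the sequence of partitions,
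$$\E\,\Psi_i(X_\kappa,z)\longrightarrow\bar\Psi_i(\kappa,z):=\int_{-y_0}^{-v_iz}G_{p_i}(\kappa\lambda_i(y))\,\dd y+\int_{-v_iz}^\infty G_{p_i'}(\kappa\lambda_i(y))\,\dd y .$$
Fix $a\in(0,y_0)$. Let $X'$ be the uncompensated sum of the jumps with $a<|e|\le1$, and let $\nu_j\le a^{-2}\varsigma(C_j)$ be the mass of such marks with direction in $C_j$. Then $\sum_j\nu_j^2\to0$, and
$$\E|X_\kappa-X'|^2\le\rho\kappa\int_{|e|\le a}|e|^2\dd\nu+(\rho\kappa)^2\sum_j\nu_j^2 .$$
The Lipschitz constant of $\Psi_i$ in $x$ is at most $(p_i')^{1/2}$ for every partition. The probability that two of the jumps in $X'$ fall in the same cell is at most $(\rho\kappa)^2\sum_j\nu_j^2$.

Outside that event, \eqref{Psi} shows that we may replace $r_{ij}$ by $r_i(\omega)$, where $\omega$ is the direction of the jump in $C_j$. The error in $\Psi_i(X',z)$ is at most $p_i'$ times the largest oscillation of $r_i$. After this replacement, $\mathcal N_i(y)$ in \eqref{cake} counts the marks $r\omega$ with $\omega\in O_i$ and $r_i(\omega)+y<r\le1$. This count is Poisson with mean $\kappa\lambda_i(y)$. Both versions of \eqref{cake} lie between zero and the number of jumps in $X'$, which is integrable and does not depend on the partition. Refining the partition and then letting $a\to0$ proves the claim.

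{\it Step 4: the second difference.} Let $G=G_{p_i'}-G_{p_i}$. This function is nondecreasing, $G'(\lambda_i)\ge3/4$, and
$$\bar\Psi_i(\kappa,z)=\bar\Psi_i(\kappa,0)+\int_{-v_iz}^0G(\kappa\lambda_i(y))\,\dd y .$$
The first term is concave in $\kappa$. By \eqref{slow}, as $\eps\downarrow0$,
\begin{align*}
&\bar\Psi_i(1-\eps,\eps)+\bar\Psi_i(1+\eps,-\eps)-2\bar\Psi_i(1,0)\\
&\quad\le\int_0^{v_i\eps}\Big[G\big((1-\eps)(1+y/v_i)\lambda_i\big)-G\big((1+\eps)(1-y/v_i)\lambda_i\big)\Big]\dd y\\
&\quad=2\lambda_iG'(\lambda_i)\int_0^{v_i\eps}(y/v_i-\eps)\,\dd y+O(\eps^3)\le-\tfrac34v_i\lambda_i\eps^2+O(\eps^3).
\end{align*}
For every partition, the corresponding second difference of $W$ is at most $2C_*(1+\rho^2)\eps^2$. Passing to the limit in the partition, and then letting $\eps\to0$, we obtain $\sqrt\Sigma/8\le2C_*(1+\rho^2)$. Hence
$$\rho\sum_{i\in I}v_i^2m_i\le256(1+\rho^2)^2C_*^2 .$$
Let each $m_i$ increase to $\nu(\vartheta>v_i)$, and let $I$ exhaust the admissible indices. The other indices contribute at most $1/(3\rho)$ to the sum in \eqref{layers}, and the theorem follows.
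\end{proof}

Theorems \ref{main} and \ref{nec} together give the following characterization.

\begin{corollary}
Suppose that $\nu$ charges no ray; for instance, $k\ge2$ and $\nu$ is absolutely continuous or rotation invariant. Then $\cI(\nu)<\infty$ if and only if, for every $K$, the value functions of all problems satisfying {\rm(H$_1$)}, {\rm(H$_2$)} and {\rm(R)}, in all dimensions $n$, have a common semiconcavity constant on $[0,T-\delta]\times\R^n$.
\end{corollary}

\begin{remark}\rm
The threshold in Proposition \ref{examples}(ii) is sharp for this property. Let $k\ge2$, let $\varsigma$ be uniform, and take
$$\mu_\omega=r^{-1-\beta}\dd r+\sum_{j\ge1}2^{j\alpha}\delta_{2^{-j}},\qquad\beta=\tfrac32\alpha-1 .$$
Then $\mu_\omega([r,1])\le Cr^{-\alpha}$ and $\vartheta(2^{-j}\omega)\ge2^{-j\alpha/2}$. Hence $\cI(\nu)=\infty$.
\end{remark}

\subsection{Regularity in the mark}

\begin{proposition}\label{rough}
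Let $\nu(E)=\infty$ and $n=2$. The value functions of the problems satisfying {\rm(H$_1$)} and {\rm(H$_2$)} with $K=1$ have no common semiconcavity constant on $[0,T-\delta]\times\R^2$. If there are arbitrarily small spheres $\{|e|=r\}$ that do not meet the support of $\nu$, this remains true when {\rm(R)} is imposed as well.
\end{proposition}

\begin{proof}
Let $A=\{|e|>r\}$, $m=\nu(A)$ and $p=\lfloor\rho m\rfloor$. For small $a>0$ take
$$\gamma=(a\mathbf 1_A,0),\qquad b=(am,0),\qquad\Phi(x,z)=-\tfrac12\big(x+z-a(p+\tfrac12)\big)^+ .$$
The first coordinate of the state is $x$ plus $a$ times a Poisson process with rate $m$. So $\Phi$ is nonincreasing along the paths, and the obstacle is inactive. For $|z|<a/2$,
$$W(T-s,0,z)=-\tfrac a2\,\E\big(\mathcal P_{sm}-p-\tfrac12\big)^+-\tfrac z2\,\PP(\mathcal P_{sm}>p).$$
The second derivative of this function at $(s,z)=(\rho,0)$ in the direction $(1,-1)$ is
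$$m\,\PP(\mathcal P_{\rho m}=p)+O(am^2).$$
Let $a\to0$ and then $r\to0$. By Stirling's formula the first term is asymptotic to $(m/2\pi\rho)^{1/2}$, which is unbounded.

If the sphere $\{|e|=r\}$ misses the support of $\nu$, then so does a shell around it. We may then replace $\mathbf 1_A$ by a smooth radial function that vanishes near the origin and equals $\mathbf 1_A$ on the support. Condition (R) holds once $a$ is small.
\end{proof}

Thus, under (H$_1$) and (H$_2$) alone, the assumption $\nu(E)<\infty$ of \cite{LW} is exactly the condition for a semiconcavity constant that is uniform over the data. Under (R) it can be replaced by $\cI(\nu)<\infty$, and when $\nu$ charges no ray, no weaker condition gives a dimension-free constant.

\end{document}
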